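\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\def\eps{\epsilon}
\def\bA{\boldsymbol{A}}
\def\bD{\boldsymbol{D}}
\def\bG{\boldsymbol{G}}
\def\bI{\boldsymbol{I}}
\def\bb{\boldsymbol{b}}
\def\be{\boldsymbol{e}}
\def\bn{\boldsymbol{n}}
\def\bq{\boldsymbol{q}}
\def\bu{\boldsymbol{u}}
\def\bv{\boldsymbol{v}}
\def\bw{\boldsymbol{w}}
\def\bx{\boldsymbol{x}}
\def\by{\boldsymbol{y}}
\def\bz{\boldsymbol{z}}

\begin{document}
\title{Shake It Off: Exact H\"older Regularity for Total Variation and Group-Sparse Optimization Problems}
\author{Claude}
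\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The minimizers of a polyhedral seminorm under the constraint $\bA\bx=\bb$ are calm: an error of size $\eps$ in $\bA$ or $\bb$ moves them by $O(\eps)$. Isotropic total variation, group norms and the complex $\ell_1$ norm are not polyhedral, and for them calmness can fail. We find the exact rate that replaces it. For any sum of Euclidean seminorms and a polyhedral seminorm, we attach an integer $d\ge0$ to each full-rank instance with positive minimum. We prove that errors in $\bb$ move the solutions by a worst-case amount of exact order $\eps^{2^d/(2^{d+1}-1)}$. The only possible exponents are thus $1,\frac23,\frac47,\frac8{15},\dots$, and all of them occur in total variation inpainting next to a straight edge. Uniqueness of the solution is not assumed. Errors in $\bA$ obey the same law at every solution of maximal support, and at every solution in the case of group norms. At the remaining solutions we confine the exponent to a short interval, and we show that calmness in $\bb$ does not imply calmness in $\bA$.
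\end{abstract}

\section{Introduction}
Many signals are reconstructed from an underdetermined system $\bA\bx=\bb$ by solving
\begin{equation}\label{eq:problem}
\min_{\bA\bx=\bb}\Omega(\bx),
\end{equation}
where the seminorm $\Omega$ encodes prior knowledge. Neither $\bb$ nor $\bA$ is known exactly, so one needs to know how far the solutions can move. For the $\ell_1$ norm and matrices with the restricted isometry property, the error is linear in the perturbation of $\bb$ \cite{CRT} and of $\bA$ \cite{HS}.

Gutierrez, Lerman and Stewart \cite{GLS} asked what survives for an arbitrary full-rank matrix, when the solution need not be unique. Building on Klatte and Kummer \cite{KK}, they showed that the solution map is calm in $\bA$ if $\Omega$ has a polyhedral unit ball and the minimum is positive. They left other seminorms open. Their motivation came from MRI, where the usual regularizers are in fact not polyhedral. Isotropic total variation, the $\ell_1$ norm of a complex vector and group-sparsity norms are all sums of Euclidean seminorms.

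For such sums, the closest earlier results concern a unique solution and errors in $\bb$. Fadili, Nghia and Tran \cite{FNT} showed that uniqueness implies quadratic growth, and hence an error $O(\sqrt\eps)$ at noise level $\eps$. Nghia, Pham and Vo \cite{NPV} characterized the linear rate by a tangent cone condition. Recently, Nghia, Pham, Vo and Vu \cite{NPVV} proved that this condition also characterizes isolated calmness in $\bb$, and gave a problem with two groups where it fails. These results do not determine the rate when it is not linear.

We determine this rate for every instance, without assuming uniqueness, and we treat errors in $\bA$ as well. The H\"older exponent in $\bb$ is always one of the numbers
\begin{equation}\label{eq:alpha}
\alpha_d=\frac{2^d}{2^{d+1}-1}=\frac1{2-2^{-d}},\qquad d=0,1,2,\dots,
\end{equation}
and the integer $d$ is obtained from the dual problem in finitely many steps. In particular, the rate $\sqrt\eps$ is never sharp, although no larger exponent is valid for all instances. The case $d=0$ contains the theorem of \cite{GLS}. Large values of $d$ do not require exotic matrices: one gets $d=k$ by deleting a triangle of side $k$ from a black and white image with one diagonal edge.

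The integer $d$ is a variant of the degree of singularity of Wang and Pang \cite{WP}, who proved error bounds with exponents $2^{-d}$ for convex quadratic inequalities. It is also related to facial reduction \cite{BW,Sturm}. In our setting, such bounds control the dual variables from above. Our task is to pass to the primal solutions without loss, to allow $\bA$ to move, and to prove a matching lower bound in every instance. For total variation, part of the dual variable cannot be reached by perturbing $\bb$, and the degree has to be modified accordingly.

Section~\ref{sec:background} reviews the notions we need and defines $d$. Section~\ref{sec:main} states and proves the main theorem. Section~\ref{sec:examples} shows that every exponent occurs and draws further consequences. Section~\ref{sec:conclusion} explains what remains open and gives an instance in which errors in $\bA$ are more harmful than errors in $\bb$.

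\section{Background}\label{sec:background}
We write $\norm\cdot$ for the Euclidean norm of a vector and the spectral norm of a matrix. The notation $a\lesssim b$ means $a\le Cb$, where $C$ may depend on the unperturbed problem and on a fixed bounded set or neighborhood, but not on the perturbation. We write $a\asymp b$ if $a\lesssim b\lesssim a$. Estimates involving $\eps$ are asserted for all sufficiently small $\eps>0$.

\subsection{Formulation of the Problem}
Except in Section~\ref{sec:converse}, we assume that
\begin{equation}\label{eq:class}
\Omega(\bx)=\Omega_0(\bx)+\sum_{g=1}^p\norm{\bD_g\bx},\qquad \bx\in\R^n,
\end{equation}
where $\Omega_0$ is a seminorm with polyhedral unit ball, possibly zero, and the $\bD_g$ are arbitrary matrices. The \emph{support} of $\bx$ is $\{g\ge1\mid\bD_g\bx\ne0\}$. We call $\Omega$ a \emph{group norm} if $\Omega_0=0$ and the vectors $\bD_g\bx$ are the blocks of a partition of the coordinates. The complex $\ell_1$ norm is a group norm with blocks of size two.

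Let $S(\bA,\bb)$ and $\mu(\bA,\bb)$ be the solution set and the value of \eqref{eq:problem}. We fix $\bA_0\in\R^{m\times n}$ of rank $m$ and $\bb_0\in\R^m$, and we put
\[
S_0=S(\bA_0,\bb_0),\qquad \mu_0=\mu(\bA_0,\bb_0).
\]
As in \cite{GLS}, we assume that $\mu_0>0$.

The sets $S(\bA_0,\bb)$ are invariant under translation by $N=\ker\bA_0\cap\{\Omega=0\}$, and $\norm{\bA_0\bx}+\Omega(\bx)$ is a norm on $N^\perp$. Hence the sets $S(\bA_0,\bb)\cap N^\perp$ are nonempty, and they are uniformly bounded when $\bb$ is bounded.

\subsection{H\"older Regularity of the Solution Map}
Solutions can jump along $S_0$ under a small perturbation, so the quantity to estimate is their distance from $S_0$.

\begin{definition}
Let $V$ be a neighborhood of a point $\bx_0\in S_0$. The worst-case errors caused by $\bb$ and by $\bA$ are
\begin{align*}
\omega_b(\eps)&=\sup\{\dist(\bx,S_0)\mid \bx\in S(\bA_0,\bb),\ \norm{\bb-\bb_0}\le\eps\},\\
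\omega_A(\eps,V)&=\sup\{\dist(\bx,S_0)\mid \bx\in S(\bA,\bb_0)\cap V,\ \norm{\bA-\bA_0}\le\eps\}.
\end{align*}
The map $S$ is \emph{calm in $\bA$} at $(\bA_0,\bx_0)$ if $\omega_A(\eps,V)\lesssim\eps$ for some $V$.
\end{definition}

An error in $\bb$ can always be moved into the matrix. Indeed, $\bb_0\ne0$, and for $\bb$ near $\bb_0$ the matrix $\bG=\bI+(\bb_0-\bb)\bb^T/\norm{\bb}^2$ is invertible and satisfies
\begin{equation}\label{eq:absorb}
S(\bA,\bb)=S(\bG\bA,\bb_0),\qquad \norm{\bG-\bI}\lesssim\norm{\bb-\bb_0}.
\end{equation}

\subsection{Dual Certificates}
Write $\Omega_0(\bx)=\max_{\bv_0\in Q_0}\ip{\bv_0}{\bx}$, where $Q_0$ is a polytope given by finitely many inequalities $\ip{\bn_i}{\bv_0}\le c_i$. For $g\ge1$, let $Q_g$ be the closed Euclidean unit ball in the target space of $\bD_g$. Put $\bD_0=\bI$, stack $\bD_0,\dots,\bD_p$ into a matrix $\bD$, and let $Q=Q_0\times\dots\times Q_p$. Then $\Omega(\bx)=\max_{\bv\in Q}\ip{\bv}{\bD\bx}$.

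By the subdifferential optimality condition, a feasible $\bx$ belongs to $S(\bA,\bb)$ if and only if some pair $\xi=(\by,\bv)$ satisfies
\begin{equation}\label{eq:kkt}
\bv\in Q,\qquad \bA^T\by=\bD^T\bv,\qquad \ip{\bv}{\bD\bx}=\Omega(\bx).
\end{equation}
We call $\xi$ a \emph{certificate}. The last condition can be written as $\ip{\bb}{\by}=\mu(\bA,\bb)$, so all solutions have the same certificates. It implies that $\bD_g\bx=\norm{\bD_g\bx}\bv_g$ for $g\ge1$.

Let $\Lambda$ be the set of certificates of $(\bA_0,\bb_0)$. Let $\pi(\by,\bv)=\by$ and $Y=\pi(\Lambda)$. Both $\Lambda$ and $Y$ are nonempty, compact and convex. An index $g\ge1$ is \emph{saturated} if $\norm{\bv_g}=1$ throughout $\Lambda$, and \emph{unsaturated} otherwise. We denote the set of saturated indices by $\Sigma$. For $g\in\Sigma$, strict convexity of the ball shows that $\bv_g$ equals a fixed unit vector $\bu_g$ on $\Lambda$. By averaging, we find and fix $\bar\xi=(\bar\by,\bar\bv)\in\Lambda$ with $\norm{\bar\bv_g}<1$ for all unsaturated $g$. Condition \eqref{eq:kkt} for $\bar\xi$ shows that $S_0$ is the polyhedron given by
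\begin{equation}\label{eq:S0}
\begin{gathered}
\bA_0\bx=\bb_0,\qquad \Omega_0(\bx)\le\ip{\bar\bv_0}{\bx},\\
\bD_g\bx=0\ \ (g\text{ unsaturated}),\qquad \bD_g\bx\in\R_+\bu_g\ \ (g\in\Sigma).
\end{gathered}
\end{equation}

For $g\in\Sigma$ and any pair $\xi$, we define
\[
s_g(\xi)=1-\ip{\bu_g}{\bv_g},\qquad \sigma_g(\xi)=\norm{\bv_g-\bu_g}.
\]
Since $\norm{\bv_g}^2=1-2s_g+\sigma_g^2$, we have
\begin{equation}\label{eq:ball}
\norm{\bv_g}\le1\iff\sigma_g^2\le2s_g,\qquad\quad \norm{\bv_g}=1\iff\sigma_g^2=2s_g.
\end{equation}

\subsection{Linear Error Bounds and the Depth of an Instance}
We use Hoffman's bound \cite{Hoffman} repeatedly. It states that for a consistent finite system of linear equations and inequalities, the distance from any point to the solution set is at most a constant times the largest violation of a constraint at that point.

To make it applicable to $\Lambda$, we replace each saturated ball by its tangent half-space. Let $R_{-1}$ be the set of pairs $\xi=(\by,\bv)$ with
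\[
\bA_0^T\by=\bD^T\bv,\quad \ip{\bb_0}{\by}=\mu_0,\quad
\bv_g\in Q_g\ \ (0\le g\le p,\ g\notin\Sigma),\quad s_g(\xi)\ge0\ \ (g\in\Sigma).
\]
If a half-space constraint is always tight, we then fix $\bv_g$ at the point of tangency, and we repeat. That is, we set $J_{-1}=\emptyset$ and, for $j\ge0$,
\begin{equation}\label{eq:reduction}
\begin{aligned}
J_j&=\{g\in\Sigma\mid s_g=0\text{ on }R_{j-1}\},\\
R_j&=\{\xi\in R_{-1}\mid\bv_g=\bu_g\text{ for all }g\in J_j\}.
\end{aligned}
\end{equation}
By induction, the sets $J_j$ increase, and the convex sets $R_j$ decrease and contain $\Lambda$. Lemma~\ref{lem:reduction} below shows that they reach $\Lambda$.

\begin{definition}
The \emph{depth} and the \emph{full depth} of the instance are
\[
d=\min\{j\ge0\mid\pi(R_j)=Y\},\qquad \bar d=\min\{j\ge0\mid R_j=\Lambda\}.
\]
\end{definition}

Clearly $d\le\bar d$. For a group norm, $\by$ determines $\bv$ on $R_{-1}$, so $d=\bar d$.

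Let $P_j$ be the polyhedron obtained from the definition of $R_j$ by deleting the unsaturated ball constraints. Every segment from $\bar\xi$ to a point of $P_j$ begins inside $R_j$, so $s_g$ vanishes on $R_j$ if and only if it vanishes on $P_j$. Once $\Sigma$ and the $\bu_g$ are known, the sets $J_j$ can therefore be found by linear programming.

\section{The Main Theorem and its Proof}\label{sec:main}
A solution has \emph{maximal support} if its support contains that of every other solution. By \eqref{eq:S0}, the functions $\norm{\bD_g\bx}$ are nonnegative and affine on $S_0$. Thus every point in the relative interior of $S_0$ has maximal support. In particular, a unique solution does.

\begin{theorem}\label{thm:main}
Let $\Omega$ be of the form \eqref{eq:class}, let $\bA_0$ have full row rank, and let $\mu_0>0$. Let $d$ be the depth, and let $\alpha_d$ be given by \eqref{eq:alpha}.
\begin{enumerate}
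\item[(a)] We have $\omega_b(\eps)\asymp\eps^{\alpha_d}$.
\item[(b)] Let $\bx_0\in S_0$. Assume that $\bx_0$ has maximal support, or that $d=\bar d$, which holds for all group norms. Then for every sufficiently small ball $V$ centered at $\bx_0$,
\[
\omega_A(\eps,V)\asymp\eps^{\alpha_d}.
\]
\item[(c)] For every $\bx_0\in S_0$ and every bounded neighborhood $V$ of $\bx_0$,
\[
\eps^{\alpha_d}\lesssim\omega_A(\eps,V)\lesssim\eps^{1/2+2^{-d-2}}.
\]
\end{enumerate}
The upper bounds in (b) and (c) remain valid when $\bA$ and $\bb$ are perturbed together.
\end{theorem}

Part (a) shows that $d$ does not depend on the representation \eqref{eq:class}. In the situation of (b), the map $S$ is calm in $\bA$ if and only if $d=0$. If $d\ge1$, it is calm in $\bA$ at no solution. Lemma~\ref{lem:reduction} gives $\bar d=0$ whenever $p\le1$. This covers both the theorem of \cite{GLS} and the Euclidean norm, which is the example given there of a calm problem beyond their method.

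We first study the sets \eqref{eq:reduction} in Section~\ref{sec:reduction} and use them to control certificates in Section~\ref{sec:dual}. The upper bounds are proved in Sections~\ref{sec:upper} and~\ref{sec:chain}, and the lower bounds in Section~\ref{sec:lower}. Throughout, we write
\[
\theta=2^{-d},\qquad\alpha=\alpha_d,\qquad\text{so that}\quad 1+\alpha\theta=2\alpha .
\]

\subsection{The Sets $J_j$ Grow from the Maximal Support to $\Sigma$}\label{sec:reduction}
By the definition of $J_j$ and averaging, for each $j\ge0$ there is a point
\begin{equation}\label{eq:zeta}
\zeta_j\in R_{j-1}\quad\text{with}\quad s_g(\zeta_j)>0\ \text{ for all }g\in\Sigma\setminus J_j.
\end{equation}

\begin{lemma}\label{lem:reduction}
We have $\bar d\le\max(|\Sigma|-1,0)$. The set $J_0$ is the union of the supports of the points of $S_0$.
\end{lemma}

\begin{proof}
Suppose that $J_j=J_{j-1}\ne\Sigma$ for some $j\ge0$. For small $t>0$, the point $(1-t)\bar\xi+t\zeta_j$ lies in $R_{-1}$, has $\bv_g=\bu_g$ on $J_j$, and has $\sigma_g^2<2s_g$ on $\Sigma\setminus J_j$. By \eqref{eq:ball}, it is a certificate with $\norm{\bv_g}<1$ for a saturated $g$, which is impossible. Hence the sets $J_j$ increase strictly until they equal $\Sigma$, and then $R_j=\Lambda$.

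The second claim is a form of strict complementarity for linear programs \cite{GT}. Let $P$ be the polyhedron obtained from $P_{-1}$ by deleting the equation $\ip{\bb_0}{\by}=\mu_0$. For $\bx\in S_0$ and $\xi\in P$, \eqref{eq:S0} gives
\[
\mu_0-\ip{\bb_0}{\by}=\Omega(\bx)-\ip{\bv}{\bD\bx}\ge\sum_{g\in\Sigma}\norm{\bD_g\bx}\,s_g(\xi)\ge0.
\]
Thus the support of $\bx$ is contained in $J_0$.

Conversely, $s_g$ vanishes on $P_{-1}$ for $g\in J_0$. Hoffman's bound therefore gives $\gamma>0$ such that $\ip{\bb_0}{\by}+\gamma\sum_{g\in J_0}s_g\le\mu_0$ on $P$, with equality at $\bar\xi$. Let $\bx$ be a Lagrange multiplier for the equation $\bA_0^T\by=\bD^T\bv$ in this linear program. Then $\bar\xi$ maximizes
\[
\ip{\bb_0-\bA_0\bx}{\by}+\ip{\bD\bx}{\bv}+\gamma\sum_{g\in J_0}s_g(\xi)
\]
subject only to $\bv_0\in Q_0$ and $s_g\ge0$ for $g\in\Sigma$. Reading this block by block, we see that $\bx$ satisfies \eqref{eq:S0} and that $\bD_g\bx-\gamma\bu_g\in\R_+\bu_g$ for $g\in J_0$. So $\bx$ is a solution with support $J_0$.
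\end{proof}

\subsection{Approximate Certificates are Close to $R_j$}\label{sec:dual}
The next lemma adapts the error bound of Wang and Pang \cite{WP}. The unsaturated balls are handled by Robinson's convexity argument \cite{Robinson}.

\begin{lemma}\label{lem:dual}
Let $\xi=(\by,\bv)$ range over a bounded set, with $\bv\in Q$, and put
\[
\delta=\norm{\bA_0^T\by-\bD^T\bv}+|\mu_0-\ip{\bb_0}{\by}|,\qquad
\rho=\delta+\sum_{g\in J_0}\sigma_g .
\]
Then $\dist(\xi,R_{-1})\lesssim\delta$, $\rho\lesssim\delta^{1/2}$, and $\dist(\xi,R_j)\lesssim\rho^{2^{-j}}$ for $0\le j\le\bar d$. In particular, $\dist(\by,Y)\lesssim\rho^\theta$.
\end{lemma}

\begin{proof}
Let $j\ge-1$. Hoffman's bound gives $\xi'\in P_j$ at a distance $a\lesssim\delta+\sum_{g\in J_j}\sigma_g$ from $\xi$. The unsaturated blocks of $\xi'$ have norm at most $1+a$. Those of $\bar\xi$ have norm at most $1-\eta$ for some $\eta>0$. With $t=a/(a+\eta)$, the point $(1-t)\xi'+t\bar\xi$ therefore lies in $R_j$. Hence
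\[
\dist(\xi,R_j)\lesssim\delta+\sum_{g\in J_j}\sigma_g .
\]
For $g\in J_{j+1}$, the function $s_g$ vanishes on $R_j$, so \eqref{eq:ball} gives
\[
\sigma_g^2\le2s_g(\xi)\le2\dist(\xi,R_j).
\]
The case $j=-1$ yields the first two claims. The third follows by induction, starting from $\dist(\xi,R_0)\lesssim\rho$.
\end{proof}

\subsection{Upper Bounds in Terms of the Depth}\label{sec:upper}
In this subsection and the next, $\norm{\bA-\bA_0}+\norm{\bb-\bb_0}\le\eps$, the point $\bx\in S(\bA,\bb)$ lies in a fixed bounded set, and $\xi=(\by,\bv)$ is a certificate for it. Such certificates are uniformly bounded, since $\bA_0^T$ is injective. We put
\[
r=\dist(\bx,S_0),\qquad\lambda_g=\norm{\bD_g\bx},
\]
and we let $\bx'$ be the point of $S_0$ nearest to $\bx$.

We have $\bA_0\bx=\bb_0+O(\eps)$, and therefore
\[
\ip{\bb}{\by}=\Omega(\bx)\ge\ip{\bar\bv}{\bD\bx}=\mu_0+O(\eps),\qquad
\mu_0\ge\ip{\bv}{\bD\bx'}=\ip{\bb}{\by}+O(\eps).
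\]
It follows that
\begin{equation}\label{eq:gap}
\delta\lesssim\eps,\qquad \sum_{g=0}^p\ip{\bv_g-\bar\bv_g}{\bD_g\bx}\lesssim\eps.
\end{equation}
All terms of the sum are nonnegative, so
\begin{equation}\label{eq:slack}
\Omega_0(\bx)-\ip{\bar\bv_0}{\bx}\lesssim\eps,\qquad \lambda_g\lesssim\eps\quad(g\text{ unsaturated}).
\end{equation}
For $g\in\Sigma$ we have $\norm{\bD_g\bx-\lambda_g\bu_g}=\lambda_g\sigma_g$. Hoffman's bound for \eqref{eq:S0} now gives
\begin{equation}\label{eq:primal}
r\lesssim\eps+\sum_{g\in\Sigma}\lambda_g\sigma_g .
\end{equation}

Next choose $(\by',\bv')\in\Lambda$ with $\norm{\by-\by'}=\dist(\by,Y)$. Every block contributes a nonnegative amount to $\ip{\bv-\bv'}{\bD\bx}$. By \eqref{eq:ball}, a saturated block contributes $\lambda_g\sigma_g^2/2$. Since also $\ip{\bv-\bv'}{\bD\bx'}\le0$, we obtain
\begin{align*}
\frac12\sum_{g\in\Sigma}\lambda_g\sigma_g^2&\le\ip{\bv-\bv'}{\bD(\bx-\bx')}\\
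&=\ip{\by-\by'}{\bA_0\bx-\bb_0}+\ip{\by}{(\bA-\bA_0)(\bx-\bx')}
\lesssim\eps\rho^\theta+\eps r,
\end{align*}
where the last step uses Lemma~\ref{lem:dual}. The $\lambda_g$ are bounded. Squaring \eqref{eq:primal} and absorbing the term $\eps r$, we arrive at
\begin{equation}\label{eq:master}
r^2\lesssim\eps^2+\eps\rho^\theta .
\end{equation}
It remains to estimate $\rho$, which we do in three ways.

\medskip\noindent\textbf{An arbitrary solution.}
Lemma~\ref{lem:dual} and \eqref{eq:gap} give $\rho\lesssim\eps^{1/2}$. Thus $r\lesssim\eps^{1/2+\theta/4}$, which is the upper bound in (c).

\medskip\noindent\textbf{A solution of maximal support.}
By Lemma~\ref{lem:reduction}, the support of $\bx_0$ is $J_0$. Let $\bx$ lie in a small ball around $\bx_0$, so that $\bx'$ is also near $\bx_0$. For $g\in J_0$, the vectors $\bD_g\bx$ and $\bD_g\bx'$ are bounded away from zero, and their directions are $\bv_g$ and $\bu_g$. Hence $\sigma_g\lesssim r$ and $\rho\lesssim\eps+r$. By \eqref{eq:master}, either $r\le\eps$ or $r^2\lesssim\eps r^\theta$. In both cases $r\lesssim\eps^\alpha$. This is the upper bound in the first case of (b).

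\medskip\noindent\textbf{Errors in $\bb$ alone.}
Let $\bA=\bA_0$. After a translation by $N$, we may assume that $\bx$ is bounded. Now $\delta=\mu_0-\ip{\bb_0}{\by}$. Since $\ip{\bb}{\by'}\le\Omega(\bx)=\ip{\bb}{\by}$, we get
\[
\delta\le\ip{\bb-\bb_0}{\by-\by'}\lesssim\eps\,\delta^{\theta/2}.
\]
Thus $\delta\lesssim\eps^{2\alpha}$ and $\rho\lesssim\eps^\alpha$. By \eqref{eq:master}, $r\lesssim\eps^\alpha$, which is the upper bound in (a). We also have $\mu(\bA_0,\bb)\le\mu_0+\ip{\bb-\bb_0}{\by}$ and $\dist(\by,Y)\lesssim\eps^{\alpha\theta}$. For later use we record the consequence
\begin{equation}\label{eq:value}
\mu(\bA_0,\bb)\le\mu_0+\max_{\by'\in Y}\ip{\bb-\bb_0}{\by'}+C\norm{\bb-\bb_0}^{2\alpha}.
\end{equation}

\subsection{An Upper Bound in Terms of the Full Depth}\label{sec:chain}
We now prove, with no assumption on the support, that
\begin{equation}\label{eq:full}
r\lesssim\eps^{\alpha_{\bar d}}.
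\end{equation}
This gives the upper bound in the second case of (b). The idea is that a displacement of one block is either explained by the perturbation or balanced by another block whose direction has turned much further. We use a sign-compatible decomposition in the spirit of \cite{Rockafellar}.

\begin{lemma}\label{lem:chain}
There is a constant $M$ with the following property. If $g\in\Sigma$ and $\lambda_g\sigma_g\ge M\eps$, then some $g'\in\Sigma$ satisfies
\[
\lambda_{g'}\gtrsim\lambda_g\sigma_g,\qquad\sigma_{g'}^2\gtrsim\sigma_g .
\]
\end{lemma}

\begin{proof}
We take $M$ large; the implied constants below do not depend on it. The tangent cone of $P_{-1}$ at $\bar\xi$ consists of the pairs $(\bz,\bw)$ with
\[
\bA_0^T\bz=\bD^T\bw,\qquad\ip{\bb_0}{\bz}=0,\qquad\ip{\bu_l}{\bw_l}\le0\quad(l\in\Sigma),
\]
and with $\ip{\bn_i}{\bw_0}\le0$ for each inequality $i$ of $Q_0$ that is tight at $\bar\bv_0$. Intersect this cone with each closed coordinate orthant, and fix finitely many generators for each intersection. Since $\dist(\xi,R_{-1})\lesssim\eps$, we can write
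\begin{equation}\label{eq:conformal}
\xi-\bar\xi=\sum_k t_k(\bz^k,\bw^k)+O(\eps),\qquad t_k\ge0,
\end{equation}
with all generators taken from one orthant. As there are finitely many generators, any nonzero quantity that depends only on a generator is bounded away from zero.

Since $\lambda_g$ is bounded, $\sigma_g\gtrsim M\eps$. By \eqref{eq:conformal}, some $k$ then has $\bw^k_g\ne0$ and $t_k\gtrsim\sigma_g$. Denote this generator by $(\bz,\bw)$ and its coefficient by $t$. We have
\begin{equation}\label{eq:pair}
\sum_{l=0}^p\ip{\bw_l}{\bD_l\bx}=\ip{\bz}{\bA_0\bx-\bb_0}=O(\eps).
\end{equation}
By \eqref{eq:slack}, the unsaturated terms of this sum are $O(\eps)$.

We claim that the term $l=0$ is also $O(\eps)$. Since $\bv_0$ maximizes $\ip{\cdot}{\bx}$ on $Q_0$, we have $\bx=\sum_i\nu_i\bn_i$, where $\nu_i\ge0$ and the sum runs over the inequalities tight at $\bv_0$. By \eqref{eq:slack}, $\sum_i\nu_i(c_i-\ip{\bn_i}{\bar\bv_0})\lesssim\eps$. So $\nu_i\lesssim\eps$ unless $i$ is also tight at $\bar\bv_0$. If $i$ is tight at both points, \eqref{eq:conformal} gives $\sum_kt_k\ip{\bn_i}{\bw^k_0}=O(\eps)$, and all terms are nonpositive. As $t\gtrsim M\eps$, this forces $\ip{\bn_i}{\bw_0}=0$. The claim follows.

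Put $a_l=-\ip{\bu_l}{\bw_l}\ge0$ for $l\in\Sigma$. Using $\bD_l\bx=\lambda_l\bv_l$, we can now rewrite \eqref{eq:pair} as
\[
\sum_{l\in\Sigma}\lambda_l\ip{\bw_l}{\bv_l-\bu_l}=\sum_{l\in\Sigma}\lambda_la_l+O(\eps).
\]
The generators in \eqref{eq:conformal} lie in one orthant, so $\ip{\bw_l}{\bv_l-\bu_l}\ge t\norm{\bw_l}^2-C\eps$ for each $l\in\Sigma$. Hence
\[
\lambda_g\sigma_g\lesssim\sum_{l\in\Sigma}\lambda_la_l+\eps .
\]
For large $M$, some $g'$ must have $a_{g'}>0$ and $\lambda_{g'}\gtrsim\lambda_g\sigma_g$. In particular $\lambda_{g'}>0$, so $\norm{\bv_{g'}}=1$. Finally, \eqref{eq:ball} and \eqref{eq:conformal} give
\[
\tfrac12\sigma_{g'}^2=s_{g'}(\xi)\ge ta_{g'}-C\eps\gtrsim\sigma_g .\qedhere
\]
\end{proof}

If $\Sigma$ is empty, \eqref{eq:full} follows from \eqref{eq:primal}. Otherwise let $q=\max_{g\in\Sigma}\lambda_g\sigma_g$ be attained at $g_0$. Then $r\lesssim\eps+q$ and $\sigma_{g_0}\gtrsim q$. Apply Lemma~\ref{lem:chain} repeatedly while its hypothesis holds, at most $\bar d+1$ times. By induction, the resulting indices $g_0,g_1,\dots$ satisfy
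\[
\sigma_{g_i}\gtrsim q^{2^{-i}},\qquad\lambda_{g_i}\sigma_{g_i}\gtrsim q^{2-2^{-i}}.
\]
If the process stops at some $i\le\bar d$, then $q^{2-2^{-i}}\lesssim\eps$, and so $q\lesssim\eps^{\alpha_i}\le\eps^{\alpha_{\bar d}}$. If it reaches $i=\bar d+1$, we use $R_{\bar d}=\Lambda$ and Lemma~\ref{lem:dual} to get
\[
q^{2^{-\bar d-1}}\lesssim\sigma_{g_i}\le\dist(\xi,\Lambda)\lesssim\eps^{2^{-\bar d-1}},
\]
and so $q\lesssim\eps$. This proves \eqref{eq:full}.

\subsection{The Exponent $\alpha_d$ is Attained}\label{sec:lower}
Suppose first that $d=0$. For every $\bx$ we have $\dist(\bx,S_0)\ge\norm{\bA_0\bx-\bb_0}/\norm{\bA_0}$. This gives the lower bound in (a). Applied to $(1+t)\bx_0\in S(\bA_0/(1+t),\bb_0)$, it gives the lower bounds in (b) and (c).

From now on, $d\ge1$. Then $\pi(R_{d-1})$ contains a point outside the compact convex set $Y$. By separation, there is a unit vector $\be$ such that $\ip{\be}{\cdot}$ exceeds
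\[
h=\max_{\by\in Y}\ip{\be}{\by}
\]
somewhere on $\pi(R_{d-1})$. After taking a convex combination, we may assume that the point $\zeta_d$ in \eqref{eq:zeta} satisfies $\ip{\be}{\pi(\zeta_d)}>h$. We also fix $\xi^*\in\Lambda$ with $\ip{\be}{\pi(\xi^*)}=h$.

\subsubsection{A Curve of Approximate Certificates}
\begin{lemma}\label{lem:curve}
There are $c>0$ and points $\xi(t)=(\by(t),\bv(t))\in R_{-1}$, defined for all small $t>0$, such that
\[
\ip{\be}{\by(t)}\ge h+ct,\qquad\bv_g(t)\in Q_g\ \ (g\notin J_0),\qquad\sigma_g(\xi(t))\lesssim t^{2^d}\ \ (g\in J_0).
\]
\end{lemma}

\begin{proof}
For a large constant $K$, set $\tau_d=t$ and $\tau_{j-1}=K\tau_j^2$ for $j=d,\dots,1$. Define
\[
\xi(t)=\xi^*+\sum_{j=0}^d\tau_j(\zeta_j-\xi^*).
\]
For small $t$ we have $\tau_0\le\dots\le\tau_d$, and $\xi(t)$ is a convex combination of points of $R_{-1}$. The first claim holds because $\tau_j=O(t^2)$ for $j<d$.

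Every $g\in\Sigma$ satisfies $\sigma_g(\xi(t))\le C\tau_d$, with $C$ independent of $K$. If $g\in J_j$, then the $g$th block of $\zeta_i$ equals $\bu_g$ for all $i>j$, so the bound improves to $C\tau_j$. Since $\tau_0\asymp t^{2^d}$, the third claim follows.

For the second claim, only $g\in\Sigma\setminus J_0$ needs attention. Let $j\in\{1,\dots,d\}$ be the largest index with $g\notin J_{j-1}$. Either $g\in J_j$ or $j=d$, so $\sigma_g(\xi(t))\le C\tau_j$. On the other hand,
\[
s_g(\xi(t))\ge\tau_{j-1}\,s_g(\zeta_{j-1})=K\tau_j^2\,s_g(\zeta_{j-1}),
\]
and $s_g(\zeta_{j-1})>0$ by \eqref{eq:zeta}. For large $K$, \eqref{eq:ball} shows that $\norm{\bv_g(t)}\le1$.
\end{proof}

\subsubsection{Errors in $\bb$}
The curve keeps even the nearly optimal points away from $S_0$.

\begin{lemma}\label{lem:far}
For every $L>0$ there is $c_L>0$ such that, for all small $\eps$, the conditions
\[
\bA_0\bx=\bb_0+\eps\be,\qquad\Omega(\bx)\le\mu_0+\eps h+L\eps^{2\alpha}
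\]
imply $\dist(\bx,S_0)\ge c_L\eps^\alpha$.
\end{lemma}

\begin{proof}
Let $\bx'\in S_0$ be nearest to $\bx$, and let $r=\norm{\bx-\bx'}$. For $g\in J_0$ we have $s_g(\xi(t))=0$. So $\bv_g(t)-\bu_g$ is orthogonal to $\bu_g$, and hence to $\bD_g\bx'$. Lemma~\ref{lem:curve} gives
\begin{align*}
\mu_0+\eps(h+ct)&\le\ip{\bA_0\bx}{\by(t)}=\ip{\bv(t)}{\bD\bx}\\
&\le\Omega(\bx)+\sum_{g\in J_0}\ip{\bv_g(t)-\bu_g}{\bD_g(\bx-\bx')}\le\Omega(\bx)+Ct^{2^d}r .
\end{align*}
Thus $c\eps t\le L\eps^{2\alpha}+Ct^{2^d}r$. Take $t=(2L/c)\eps^{2\alpha-1}$, which tends to zero with $\eps$. Since $2^d(2\alpha-1)=\alpha$, we obtain $r\ge c_L\eps^\alpha$.
\end{proof}

By \eqref{eq:value}, the lemma applies to every point of $S(\bA_0,\bb_0+\eps\be)$. This proves the lower bound in (a).

\subsubsection{Errors in $\bA$}
The solutions just found need not be close to the given point $\bx_0$. We use the freedom in $\bA$ to bring them there. Let $V$ contain the closed ball of radius $\eta$ around $\bx_0$. Choose $\hat\bx_\eps\in S(\bA_0,\bb_0+\eps\be)\cap N^\perp$. These points are bounded, so for a small fixed $\kappa\in(0,1)$ the point
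\[
\tilde\bx=(1-\kappa)\bx_0+\kappa\hat\bx_{\eps/\kappa}
\]
is within $\eta/2$ of $\bx_0$. It satisfies $\bA_0\tilde\bx=\bb_0+\eps\be$. By convexity and \eqref{eq:value}, we have $\Omega(\tilde\bx)\le\mu_0+\eps h+L\eps^{2\alpha}$ for a constant $L>0$.

Put $\gamma=2L\eps^{2\alpha}/\eta$, and let $\bx$ minimize $\Omega(\bx)+\gamma\norm{\bx-\bx_0}$ subject to $\bA_0\bx=\bb_0+\eps\be$. Comparison with $\tilde\bx$ gives
\[
\Omega(\bx)+\gamma\norm{\bx-\bx_0}\le\mu_0+\eps h+2L\eps^{2\alpha}.
\]
Pairing $\bx$ with $\xi^*$ gives $\Omega(\bx)\ge\mu_0+\eps h$. Hence $\norm{\bx-\bx_0}\le\eta$, and Lemma~\ref{lem:far} shows that $\dist(\bx,S_0)\gtrsim\eps^\alpha$.

It remains to exhibit $\bx$ as an exact solution for a nearby matrix. By optimality, there are $\by$ and $\bq$ with $\bA_0^T\by+\bq\in\partial\Omega(\bx)$ and $\norm{\bq}\le\gamma$. Since $\ip{\bA_0^T\by+\bq}{\bx}=\Omega(\bx)\ge\mu_0/2$, we have $\norm{\by}\gtrsim1$. The matrix
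\[
\bA'=\bA_0+\by\bq^T/\norm{\by}^2
\]
satisfies $(\bA')^T\by\in\partial\Omega(\bx)$, so $\bx\in S(\bA',\bA'\bx)$. As $2\alpha>1$, both $\bA'-\bA_0$ and $\bA'\bx-\bb_0$ are $O(\eps)$. By \eqref{eq:absorb}, $\bx\in S(\bA,\bb_0)$ for some $\bA$ with $\norm{\bA-\bA_0}\lesssim\eps$. Rescaling $\eps$ by a constant gives $\omega_A(\eps,V)\gtrsim\eps^\alpha$. This proves the lower bounds in (b) and (c), and completes the proof of Theorem~\ref{thm:main}. \qed

\section{Examples and Consequences}\label{sec:examples}

\subsection{Every Exponent Occurs in Total Variation Inpainting}
Fix $k\ge0$ and consider images on the grid $\{0,\dots,k+1\}^2$. The standard discrete isotropic total variation \cite{Chambolle} is
\[
\Omega(\bx)=\sum_{i,l}\norm{\bD_{i,l}\bx},\qquad \bD_{i,l}\bx=(x_{i+1,l}-x_{i,l},\ x_{i,l+1}-x_{i,l}),
\]
where a difference that leaves the grid is set to zero. Let $\bx_0$ equal $1$ where $i+l>k$ and $0$ elsewhere. Define the diagonal layers
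\[
T_j=\{(i,l)\mid0\le i,l\le k,\ i+l=k+j\},\qquad j=0,\dots,k.
\]
The support of $\bx_0$ is $T_0$. Let $\bA_0$ record all pixels outside the triangle $H=T_1\cup\dots\cup T_k$, and let $\bb_0=\bA_0\bx_0$.

\begin{theorem}\label{thm:tv}
The image $\bx_0$ is the unique solution of this instance, and $d=\bar d=k$. Hence the exact exponent for errors in $\bb$ and in $\bA$ is $2^k/(2^{k+1}-1)$.
\end{theorem}

\begin{proof}
The equation $\bA_0^T\by=\bD^T\bv$ says that $\by$ is the restriction of $\bD^T\bv$ to the known pixels, and that the field $\bv_{i,l}=(v^1_{i,l},v^2_{i,l})$ satisfies
\begin{equation}\label{eq:flow}
v^1_{i,l}+v^2_{i,l}=v^1_{i-1,l}+v^2_{i,l-1},\qquad(i,l)\in H.
\end{equation}
If $(i,l)\in T_j$ with $j\ge1$, both pixels on the right lie in $T_{j-1}$.

Let $\bu=(1,1)/\sqrt2$. The field equal to $\bu$ on $T_0\cup H$ and to zero elsewhere certifies $\bx_0$. Every certificate equals $\bu$ on $T_0$. If it equals $\bu$ on $T_{j-1}$, then \eqref{eq:flow} gives $\ip{\bu}{\bv_g}=1$ on $T_j$, so it equals $\bu$ there too. Hence $\Sigma=T_0\cup H$, and $\bu_g=\bu$ for all $g\in\Sigma$.

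We show by induction that $J_j=T_0\cup\dots\cup T_j$ for $0\le j\le k$. We have $T_j\subseteq J_j$, by Lemma~\ref{lem:reduction} when $j=0$ and by \eqref{eq:flow} when $j\ge1$. For the reverse inclusion, consider the field that vanishes outside $\Sigma$ and is given on $\Sigma$ by
\[
\bv_{i,l}=\begin{cases}
\bu&\text{on }T_0,\dots,T_{j-1},\\
\bu+(i,-i)&\text{on }T_j,\\
\bu-(\tfrac12,\tfrac12)&\text{on }T_{j+1},\dots,T_k.
\end{cases}
\]
It satisfies \eqref{eq:flow} and $\ip{\bb_0}{\by}=\ip{\bD\bx_0}{\bv}=\mu_0$. It has $s_g=0$ on $T_0,\dots,T_j$ and $s_g>0$ on the later layers. So it lies in $R_{j-1}$ and excludes the later layers from $J_j$.

It follows that $R_k=\Lambda$. If $k\ge1$, then $R_{k-1}$ contains the fields obtained from our first certificate by adding $(t,-t)$ at the pixel $(k,k)$, for all $t\in\R$. For these fields, the entry of $\by$ at $(k+1,k)$ is unbounded. Thus $\pi(R_{k-1})\ne Y$, and $d=\bar d=k$.

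Finally, every solution has support in $J_0=T_0$. Its forward differences therefore vanish on $H$, which forces it to equal $1$ there.
\end{proof}

The case of one missing pixel can be checked by hand. Let $k=1$, give the missing pixel the value $1-t$, and change its two forward neighbors to $1+\eps$ and $1-\eps$. The terms of $\Omega$ that involve $t$ add up to
\[
2\sqrt{1+(1-t)^2}+\sqrt{2t^2+2\eps^2}.
\]
The minimizer is $t=(1+o(1))\,\eps^{2/3}$.

\subsection{The Worst Case with $p$ Euclidean Terms}
Let $p\ge1$. By Lemma~\ref{lem:reduction} and \eqref{eq:full}, the exponent $\alpha_{p-1}=2^{p-1}/(2^p-1)$ is valid at every solution of every instance with $p$ Euclidean terms. It cannot be improved, as the following adaptation of the usual chain of quadratic inequalities \cite{WP} shows.

Take the group norm on $(\R^2)^p$. For $\by=(y_0,\dots,y_p)$, let $\bA_0^T\by$ have the blocks
\[
(y_0,y_1),\quad(y_0-y_1,y_2),\quad\dots,\quad(y_0-y_{p-1},y_p),
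\]
and let $\bb_0=(1,0,\dots,0)$. Then $Y=\{\bb_0\}$, all blocks are saturated, and $R_{-1}$ is given by $y_0=1$ and $y_1,\dots,y_{p-1}\ge0$. For $0\le j\le p-1$, the set $R_j$ is cut out of $R_{-1}$ by $y_1=\dots=y_{j+1}=0$. Hence $d=p-1$.

\subsection{Exact Rates for Penalized Reconstruction}
Noisy data are often handled by minimizing $\frac12\norm{\bA_0\bx-\bb}^2+\tau\Omega(\bx)$ with $\tau>0$. A point $\bx$ is a minimizer exactly when $\bb=\bA_0\bx+\tau\by$ for some $\by$ with $\bA_0^T\by\in\partial\Omega(\bx)$. Such a $\by$ certifies that $\bx\in S(\bA_0,\bA_0\bx)$, and its norm is at most a constant $B$ that depends only on $\bA_0$ and $\Omega$.

Let $0<\tau\le\eps/(2B)$. The largest distance from a minimizer to $S_0$, over all data with $\norm{\bb-\bb_0}\le\eps$, then lies between $\omega_b(\eps/2)$ and $\omega_b(3\eps/2)$. It is therefore of exact order $\eps^{\alpha_d}$. The upper bound holds whenever $\tau\lesssim\eps$, and it improves the rate $\sqrt\eps$ of \cite{FNT} in every instance covered by Theorem~\ref{thm:main}.

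\subsection{Two Non-Polyhedral Blocks Always Destroy Calmness}\label{sec:converse}
One might hope to restore calmness by replacing the Euclidean norm on the blocks with another non-polyhedral norm. The following converse to the theorem of \cite{GLS} rules this out. It extends the phenomenon of \cite[Example 3.15]{NPVV} to arbitrary seminorms.

\begin{proposition}
Let $\Omega(\bx',\bx'')=\Omega_1(\bx')+\Omega_2(\bx'')$, where neither seminorm $\Omega_i$ has a polyhedral unit ball. Then there are a full-rank $\bA_0$ and a vector $\bb_0$, with $\mu_0>0$ and a unique solution $\bx_0$, such that $S$ is not calm in $\bA$ at $(\bA_0,\bx_0)$.
\end{proposition}

\begin{proof}
Klee \cite{Klee} proved that a convex body is a polytope if all its planar sections through a fixed interior point are polygons. After we factor out the null space of $\Omega_i$, its unit ball thus has a central planar section that is not a polygon. By compactness, this section has a boundary point $\bz_i$ at which a one-sided tangent ray $\bz_i+\R_+\bw_i$ meets the section only in $\bz_i$. The convex function $\psi_i(t)=\Omega_i(\bz_i+t\bw_i)-1$ is then positive for $t>0$ and is $o(t)$ as $t\downarrow0$. In particular, it is nonnegative on $\R$.

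Let $\bA_0$ have full row rank and kernel spanned by $(\bw_1-\bz_1,\bz_2)$, and let $\bb_\eps=\bA_0(\bz_1,\eps\bw_2)$. The problem with data $\bb_\eps$ is to minimize
\[
\Phi_\eps(t)=\Omega_1((1-t)\bz_1+t\bw_1)+\Omega_2(t\bz_2+\eps\bw_2).
\]
The unique minimizer of $\Phi_0$ is $t=0$, with value $1$, so the minimizers of $\Phi_\eps$ tend to $0$. For fixed $M>0$,
\[
\lim_{\eps\downarrow0}\frac{\Phi_\eps(M\eps)-1}{\eps}=M\psi_2(1/M).
\]
This limit is positive and tends to zero as $M\to\infty$. Hence for each $M$ there is $M'>M$ with $\Phi_\eps(M'\eps)<\Phi_\eps(M\eps)$ for small $\eps$. By convexity, every minimizer then exceeds $M\eps$. The solutions thus move by more than any multiple of $\eps$, and \eqref{eq:absorb} transfers the perturbation to $\bA$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
For the seminorms \eqref{eq:class}, a single integer determines the exact H\"older exponent of the solution map in $\bb$. It also determines the exponent in $\bA$, except when the solution does not have maximal support and $d<\bar d$. In that case, Theorem~\ref{thm:main} places the exponent in the interval $[\frac12+2^{-d-2},\alpha_d]$. These intervals, $[\frac34,1]$, $[\frac58,\frac23]$, $[\frac9{16},\frac47],\dots$, are disjoint. We have not determined which values inside them occur. Our constants depend on the instance, and the proof does not cover the nuclear norm, whose solution sets need not be polyhedra.

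We end by showing that the exception is real: an instance can have exponent $1$ in $\bb$ and exponent $\frac34$ in $\bA$. On $\R^7$, let $\Omega$ be the sum of the Euclidean norms of the five pairs
\[
(x_1,x_2),\quad(x_2,x_3),\quad(x_3,x_4),\quad(x_5,x_6),\quad(x_6,x_7).
\]
Define
\[
\bA^{(\kappa)}\bx=(x_1+x_2+\kappa x_7,\ x_3+x_5,\ x_4+x_6),\qquad\bA_0=\bA^{(1)},\qquad\bb_0=(1,0,0).
\]
The solutions of $(\bA^{(\kappa)})^T\by=\bD^T\bv$, with $\bv_0=0$, are
\begin{gather*}
\bv_1=(y_1,a),\qquad\bv_2=(y_1-a,a'),\qquad\bv_3=(y_2-a',y_3),\\
\bv_4=(y_2,y_3-a''),\qquad\bv_5=(a'',\kappa y_1),
\end{gather*}
with $a,a',a''\in\R$. For $\kappa=1$ we find $\mu_0=1$ and $Y=\{\by\mid y_1=1,\ y_2^2+y_3^2\le1\}$. The coordinate vectors $\be_1$ and $\be_7$ are solutions, and every solution has $x_2=0$. Since $5\in J_0$, we have $a''=0$ on $R_0$. The fourth block is unsaturated, and its constraint then forces $\by\in Y$. Thus $d=0$ and $\omega_b(\eps)\asymp\eps$.

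Now let $t>0$ be small. We make all five blocks unit vectors by choosing, in this order,
\begin{gather*}
a=t^6,\qquad y_1=\sqrt{1-a^2},\qquad a'=\sqrt{2ay_1}\asymp t^3,\qquad y_2=t+a',\qquad y_3=\sqrt{1-t^2},\\
a''=y_3-\sqrt{1-y_2^2}\asymp t^4,\qquad\kappa=\sqrt{1-(a'')^2}\,/\,y_1=1+O(t^8).
\end{gather*}
Let $\bx=(x_1,x_2,x_3,x_4,0,0,0)$, where $x_1+x_2=1$ and $(x_g,x_{g+1})$ is a positive multiple of $\bv_g$ for $g=1,2,3$. Then
\[
x_2\asymp t^6,\qquad x_3\asymp t^9,\qquad x_4\asymp t^8 .
\]
By \eqref{eq:kkt}, $\bx\in S(\bA^{(\kappa)},(1,x_3,x_4))$. The perturbation has size $O(t^8)$, while $\bx\to\be_1$ and $\dist(\bx,S_0)\ge x_2\asymp t^6$. Together with \eqref{eq:absorb} and Theorem~\ref{thm:main}(c), this gives
\[
\omega_A(\eps,V)\asymp\eps^{3/4}
\]
for every bounded neighborhood $V$ of $\be_1$.

\end{document}
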